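# A short proof of the Behling–Gonçalves–Santos local convergence theorems for the Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Behling, Gonçalves and Santos proved that the Levenberg-Marquardt (LM) method, with suitable parameters, converges locally on nonzero-residue least-squares problems under three hypotheses: a Lipschitz Jacobian, an error bound on the gradient, and a smallness condition coupling nonlinearity with the size of the residue. Their result consists of four theorems, separated by the rank of the Jacobian and by the form of the last hypothesis. We derive all four, with the original rates, thresholds and convergence radii, from two elementary inequalities and one induction. The rank enters only through the sum of the LM parameter and the smallest positive eigenvalue of the Gauss-Newton matrix. In the linearly convergent cases, the same proof gives smallness thresholds that do not involve the Lipschitz constant of the gradient.

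**Keywords.** Levenberg-Marquardt method; Nonlinear least squares; Nonzero residue; Error bound; Non-isolated stationary points

## 1 Introduction

This note simplifies the local analysis of the LM method given by Behling, Gonçalves and Santos [1]. The problem is to minimize $\frac12\|F(x)\|^2$. As is common in data fitting, the residue $F$ need not vanish at a solution, its Jacobian $J$ may be rank deficient, and the stationary points need not be isolated.

Let $g=J^TF$ be the gradient, $X^*$ its zero set, and $t_k$ the distance from the $k$-th iterate to $X^*$. Near a stationary point, it is assumed in [1] that $J$ is Lipschitz, that $\|g\|$ is an error bound for $X^*$, and that $\|J(x)^TF(z)\|\le C\|x-z\|^{1+\delta}$ for stationary $z$. From nearby starting points, the iterates then converge to a stationary point at the following rates.

| Rank of $J$ | Exponent | LM parameter | Rate of $t_k$ | Place in [1] |
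|---|---|---|---|---|
| constant | $\delta=0$, $C$ small | $\Vert g(x_k)\Vert$ | linear | Theorem 1 |
| constant | $0<\delta\le1$ | $\Vert g(x_k)\Vert$ | order $1+\delta$ | §§4.1.2–4.1.3 |
| may drop | $0<\delta\le1$ | $\Vert g(x_k)\Vert^\delta$ | order $1+\delta$ | Theorems 2, 3 |
| may drop | $\delta=0$, $C$ small | rule (14) below | linear | Theorem 4 |

The original proof uses fourteen lemmas. The step is bounded by a pseudo-inverse perturbation theorem when the rank is constant, and by splitting the spectrum of $H=J^TJ$ into two blocks when it is not. Each theorem then has its own contraction lemma and induction lemma.

Our contribution is one argument for the whole table. The LM step $d$ with parameter $\mu$ can be compared with an arbitrary trial step $s$:
$$\|d\|\le\|s\|+\frac{\|g+Hs\|}{\mu+\lambda},$$
where $\lambda$ is the smallest positive eigenvalue of $H$ at the current point. The term $\lambda$ is available because $g+Hs$ lies in the range of $J^T$ for every $s$. Constant rank keeps $\lambda$ away from zero, and otherwise $\mu$ must be large enough. The convergence proof sees only their sum, so it has no cases.

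For full-rank Jacobians, the nonzero-residue theory is classical [2]. Yamashita and Fukushima [3] replaced full rank by an error bound in the zero-residue case; see also Fan and Yuan [4] and the abstract framework of Fischer [5]. We keep their general plan, which is to bound the step and then apply the error bound at the new point. The spectral splitting in [1] comes from Li et al. [6].

The closest later work is that of Filippozzi et al. [7], who extend [1] to singular scaling matrices. They treat the exponents $\delta\in(0,1]$ together, but retain the perturbation theorem and separate analyses for the two behaviors of the rank. Fodor et al. [8] reuse the estimates of [1] for an inexact method, and Bergou et al. [9] work under a different error bound.

Special cases of the displayed inequality are known. For $s=0$ it is essentially [1, Lemma 3]. With $s$ pointing to a nearest solution and only $\mu$ in the denominator, bounds of this type appear in [7, Lemma 6] and, for proximal Newton methods, in [10, Lemma 4] and [11, Lemma 2.1]. We know of no earlier use of the combined form to merge the two rank cases. Our Lemma 1 condenses Lemma 1 and inequality (10) of [1], and our induction uses the telescoping device of Caristi's fixed point theorem [12]. None of these results is assumed below.

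Section 2 contains the assumptions and the linearization estimate, and Section 3 the step estimate. Section 4 proves convergence and recovers the statements of [1]. Section 5 gives two examples, and Section 6 concludes.

## 2 Assumptions

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J$, and consider
$$\min_x\ f(x):=\tfrac12\|F(x)\|^2. \tag{1}$$
Vector norms are Euclidean, matrix norms are the induced ones, and balls are closed. We write
$$g(x)=J(x)^TF(x),\qquad H(x)=J(x)^TJ(x),\qquad X^*=\{x: g(x)=0\}.$$
The set $X^*$ is closed. When $J(x)\ne0$, in particular when $x\notin X^*$, let $\lambda(x)$ be the smallest positive eigenvalue of $H(x)$.

With the subscript $k$ denoting evaluation at $x_k$, the LM iteration is
$$(H_k+\mu_kI)d_k=-g_k,\qquad x_{k+1}=x_k+d_k, \tag{2}$$
where $\mu_k>0$ if $x_k\notin X^*$. If $x_k\in X^*$, we set $d_k=0$. Throughout, $t_k=\operatorname{dist}(x_k,X^*)$.

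Fix $x_*\in X^*$ and $r\in(0,1)$, and put $B=B(x_*,r)$.

**Assumption 1 (A1).** There is $L_0\ge0$ with $\|J(x)-J(y)\|\le L_0\|x-y\|$ for all $x,y\in B$.

Let $\alpha$ bound $\|J\|$ on $B$. Integration along a segment gives, for $x,y\in B$,
$$\|F(y)-F(x)\|\le\alpha\|y-x\|,\qquad \|F(y)-F(x)-J(x)(y-x)\|\le\tfrac{L_0}{2}\|y-x\|^2. \tag{3}$$
Since $J$ and $F$ are bounded and Lipschitz on $B$, so is $g$. Following the notation of [1], let $L_3$ be a Lipschitz constant of $g$ on $B$, and let $L_4=\alpha L_0/2$.

**Assumption 2 (A2).** There is $\omega>0$ with $\omega\operatorname{dist}(x,X^*)\le\|g(x)\|$ for all $x\in B$.

If $x\in B(x_*,r/2)$ and $z$ is a point of $X^*$ nearest to $x$, then $\|z-x_*\|\le2\|x-x_*\|\le r$. Thus $z\in B$, and
$$\omega\operatorname{dist}(x,X^*)\le\|g(x)\|\le L_3\operatorname{dist}(x,X^*),\qquad x\in B(x_*,r/2). \tag{4}$$

**Assumption 3 (A3).** There are $\delta\in[0,1]$ and $C\ge0$ such that
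$$\|J(x)^TF(z)\|\le C\|x-z\|^{1+\delta}\qquad\text{for all }x\in B,\ z\in X^*\cap B.$$

Because $J(z)^TF(z)=0$, the left-hand side equals $\|(J(x)-J(z))^TF(z)\|$. Hence the cases $\delta=0$, $0<\delta<1$ and $\delta=1$ are exactly Assumptions 3, 4 and 5 of [1]. When $\delta=0$ we also write $\sigma$ for $C$.

The first of our two inequalities measures the error of the Gauss-Newton model of the gradient.

**Lemma 1.** *Under A1 and A3, for all $x,y\in B$ and $z\in X^*\cap B$,*
$$\begin{aligned}\|g(y)-g(x)-H(x)(y-x)\|\le{}& L_4\|y-x\|\big(\|y-x\|+2\|y-z\|\big)\\&+C\|y-z\|^{1+\delta}+C\|x-z\|^{1+\delta}.\end{aligned} \tag{5}$$

*Proof.* The vector on the left equals
$$J(x)^T\big[F(y)-F(x)-J(x)(y-x)\big]+\big(J(y)-J(x)\big)^T\big[F(y)-F(z)\big]+J(y)^TF(z)-J(x)^TF(z).$$
Bound the first two terms by A1 and (3), and the last two by A3. □

## 3 An auxiliary result

The second inequality is linear algebra and needs none of the assumptions.

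**Lemma 2.** *If $x_k\notin X^*$, then for every $s\in\mathbb R^n$,*
$$\|d_k\|\le\|s\|+\frac{\|g_k+H_ks\|}{\mu_k+\lambda_k}. \tag{6}$$

*Proof.* With $A=(H_k+\mu_kI)^{-1}$, we have
$$d_k=AH_ks-A(g_k+H_ks).$$
The matrix $AH_k$ is symmetric with eigenvalues in $[0,1)$, so $\|AH_ks\|\le\|s\|$. The vector $g_k+H_ks=J_k^T(F_k+J_ks)$ is orthogonal to $\ker J_k=\ker H_k$. On the orthogonal complement of this kernel, $A$ has norm $1/(\mu_k+\lambda_k)$. □

## 4 Local convergence

Throughout this section A1–A3 hold. Fix $c>0$, which will bound $\|d_k\|/t_k$, and $\eta\in(0,1)$, which will bound $t_{k+1}/t_k$. Set
$$\gamma=\frac{c}{1-\eta},\qquad N=C\big(1+(1+c)^{1+\delta}\big),\qquad \rho(t)=Ct^\delta+L_4t,$$
with $t^0=1$, and let $M$ and $\varepsilon$ be any numbers such that
$$M\ge L_4c(3c+2),\qquad 0<\varepsilon\le\frac{r/2}{1+\gamma}. \tag{7}$$

The theorem below imposes a lower bound (8) and an upper bound (9) on the LM parameter. Each rule of [1] will satisfy both by direct substitution.

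**Theorem 1.** *Let A1–A3 and (7) hold, and let $\{x_k\}$ be generated by (2) from $x_0\in B(x_*,\varepsilon)$. Suppose that, whenever $x_k\in B(x_*,r/2)$ and $0<t_k\le\varepsilon$,*
$$\min\Big\{1+\frac{\rho(t_k)}{\mu_k+\lambda_k},\ \frac{L_3}{\mu_k+\lambda_k}\Big\}\le c, \tag{8}$$
$$q_k:=c\mu_k+Nt_k^\delta+Mt_k\le\eta\omega. \tag{9}$$
*Then $\{x_k\}$ stays in $B(x_*,r/2)$ and converges to a point $x_\infty\in X^*\cap B(x_*,r/2)$. Moreover, for all $k$,*
$$t_{k+1}\le\frac{q_k}{\omega}\,t_k\le\eta\,t_k,\qquad t_k\le\|x_k-x_\infty\|\le\gamma t_k. \tag{10}$$

*Proof.* We show by induction that
$$t_k\le\varepsilon\qquad\text{and}\qquad\|x_k-x_*\|+\gamma t_k\le r/2. \tag{11}$$
For $k=0$ this follows from (7). Assume it for some $k$. If $t_k=0$, the sequence is constant from $k$ on and the estimates below are trivial. Otherwise, let $z$ be a point of $X^*$ nearest to $x_k$, and recall that $z\in B$. We use Lemma 1 twice, both times with $x=x_k$.

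Taking $y=z$ in (5) gives
$$\|g_k+H_k(z-x_k)\|\le\rho(t_k)\,t_k.$$
Hence Lemma 2 with $s=z-x_k$ bounds $\|d_k\|/t_k$ by the first entry in (8). With $s=0$ and (4), it bounds the same ratio by the second entry. Therefore $\|d_k\|\le ct_k$. In particular $\|x_{k+1}-z\|\le(1+c)t_k$, and $x_{k+1}\in B$ by (11), because $c\le\gamma$.

Now take $y=x_{k+1}$ in (5). Since $g_k+H_kd_k=-\mu_kd_k$, A2 and (9) yield
$$\omega t_{k+1}\le\|g_{k+1}\|\le\mu_k\|d_k\|+Nt_k^{1+\delta}+L_4c(3c+2)t_k^2\le q_kt_k\le\eta\omega t_k.$$
As $c+\gamma\eta=\gamma$, it follows that
$$\|d_k\|+\gamma t_{k+1}\le\gamma t_k.$$
Together with the triangle inequality, the last two displays give (11) for $k+1$.

Summing the last display shows that $\sum_{j\ge k}\|d_j\|\le\gamma t_k$. Thus $x_k$ converges to some $x_\infty\in B(x_*,r/2)$, and $\|x_k-x_\infty\|\le\gamma t_k$. Since $t_k\to0$, the limit lies in $X^*$, whence $t_k\le\|x_k-x_\infty\|$. □

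**Remark 1.** To recover the radii of [1], we shall take $c$ to be the constant called $c_1$ there, and
$$M=L_4c^2+L_5=L_4(3c^2+6c+4),$$
where $L_5=2L_4(1+c)(2+c)$ is the constant of [1, Lemma 6]. This $M$ satisfies (7). The bound on $\varepsilon$ in (7) is the first entry of the minimum that defines the radius in each of the four theorems of [1].

### 4.1 Constant rank

Suppose that $J$ has rank $p\ge1$ throughout $B$. Then $\lambda(x)$ is the $p$-th largest eigenvalue of $H(x)$. Weyl's inequality [13, §4.3] states that the $p$-th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference. So $\lambda$ is continuous on $B$, and $\ell:=\min_B\lambda$ is positive.

**Corollary 1.** *Let A1–A3 and (7) hold, let $J$ have constant positive rank on $B$, and let $\mu_k=\|g_k\|$. Suppose that $c\ge\min\{1+\rho(\varepsilon)/\ell,\ L_3/\ell\}$ and*
$$N\varepsilon^\delta+(M+cL_3)\varepsilon\le\eta\omega. \tag{12}$$
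*Then the conclusions of Theorem 1 hold for every $x_0\in B(x_*,\varepsilon)$, and $\omega t_{k+1}\le(N+M+cL_3)\,t_k^{1+\delta}$.*

*Proof.* Condition (8) holds because $\lambda_k\ge\ell$ and $\rho$ is nondecreasing. By (4), $q_k\le Nt_k^\delta+(M+cL_3)t_k$. This gives (9), and also the rate, since $t_k\le t_k^\delta$. □

**Remark 2.** In [1], $c_1=\kappa L_3/\lambda(x_*)$, where $\kappa>1$ and $\|H(x)-H(x_*)\|\le(1-1/\kappa)\lambda(x_*)$ on $B$. Weyl's inequality gives $\ell\ge\lambda(x_*)/\kappa$, so $c=c_1$ is admissible. With $M$ as in Remark 1, $M+cL_3$ is the constant $L_6$ of [1].

For $\delta=0$, condition (12) reads $\varepsilon\le(\eta\omega-(2+c_1)\sigma)/L_6$. This is **Theorem 1 of [1]**, with its threshold and radius.

For $\delta>0$, condition (12) holds if $(N+L_6)\varepsilon^\delta\le\eta\omega$. This gives the rates and the radii $\varepsilon_1$ of **[1, §§4.1.2–4.1.3]**. The alternative radii $\varepsilon_2$ there, defined through a smaller ball of radius $r'$ and $\sigma=C(2r')^\delta$, also satisfy (12), because $(1+c)\varepsilon_2\le r'/2$ implies $N\varepsilon_2^\delta\le(2+c)\sigma$.

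### 4.2 Diminishing rank

We now make no assumption on the rank, and use only $\lambda_k>0$.

**Corollary 2.** *Let A1–A3 and (7) hold with $0<\delta\le1$, and let $\mu_k=\|g_k\|^\delta$. Suppose that $c\ge1+(C+L_4)/\omega^\delta$ and*
$$(N+M+cL_3^\delta)\,\varepsilon^\delta\le\eta\omega. \tag{13}$$
*Then the conclusions of Theorem 1 hold for every $x_0\in B(x_*,\varepsilon)$, and $\omega t_{k+1}\le(N+M+cL_3^\delta)\,t_k^{1+\delta}$.*

*Proof.* By (4), $\omega^\delta t_k^\delta\le\mu_k\le L_3^\delta t_k^\delta$. Since $t_k\le t_k^\delta$, we get $\rho(t_k)/\mu_k\le(C+L_4)/\omega^\delta$ and $q_k\le(N+M+cL_3^\delta)t_k^\delta$. These give (8), (9) and the rate. □

**Corollary 3.** *Let A1–A3 and (7) hold with $\delta=0$. Suppose that, for some $\theta\ge1$ and all $k$,*
$$\sigma+L_4t_k\le\mu_k\le\theta(\sigma+L_4t_k), \tag{14}$$
*and that $c\ge2$ and*
$$\big((1+\theta)c+2\big)\sigma+(M+\theta cL_4)\varepsilon\le\eta\omega. \tag{15}$$
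*Then the conclusions of Theorem 1 hold for every $x_0\in B(x_*,\varepsilon)$.*

*Proof.* The lower bound in (14) says that $\rho(t_k)\le\mu_k$, which gives (8). By the upper bound and $N=(2+c)\sigma$, the left-hand side of (15) dominates $q_k$. □

**Remark 3.** In these cases [1] uses $c_1=(a^2+L_3^2/\underline\lambda^2)^{1/2}$, where $0<2\underline\lambda\le\lambda(x_*)$ and $a$ is the lower bound on $c$ in Corollary 2 or Corollary 3. So $c=c_1$ is admissible. With $M$ as in Remark 1, the largest $\varepsilon$ allowed by (7) and (13) is the radius [1, (27)] for $\delta=1$ and [1, (29)] for $\delta<1$. The largest allowed by (7) and (15) is [1, (32)]. This proves **Theorems 2, 3 and 4 of [1]**.

**Remark 4.** When $\delta>0$ in Corollary 1 or 2, the second part of (10) gives $\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^{1+\delta})$. Thus the iterates themselves converge with Q-order $1+\delta$. For zero residue, the corresponding quadratic statement is in [4].

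**Remark 5.** For $\delta=0$, the thresholds on $\sigma$ in [1] shrink to zero relative to $\omega$ as $L_3/\lambda(x_*)$ grows. The choice $c=2$, for which $N=4\sigma$, avoids this. Under A1–A3, each of the following conditions ensures that $t_k\to0$ linearly from all starting points close enough to $x_*$:

1. the rank is constant and positive near $x_*$, $\mu_k=\|g_k\|$, and $\sigma<\min\{\lambda(x_*),\omega/4\}$;
2. $\mu_k$ satisfies (14), and $(2\theta+4)\sigma<\omega$;
3. $\mu_k\equiv\mu$, with $\sigma<\mu<\omega/2-2\sigma$.

In the first case, reduce $r$ until the rank is constant on $B$ and $\ell>\sigma$. In every case, take $\eta$ close to $1$ and then $\varepsilon$ small. Corollary 1, Corollary 3 and Theorem 1 then apply, respectively.

## 5 Illustrative examples

Two examples show that Remark 5 covers situations excluded by the thresholds of [1].

**Example 1: constant rank and poor scaling**

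For $b\ge2$, let $F(u,v,w)=(bu,\ v,\ 1+v^2/10)$ and $x_*=0$. Then
$$g(u,v,w)=\big(b^2u,\ \tfrac65v+\tfrac1{50}v^3,\ 0\big),$$
so $X^*$ is the $w$-axis. The Jacobian has rank two everywhere, $\lambda(x_*)=1$, and $J(x)^TF(z)=(0,v/5,0)$ for $z\in X^*$. On any ball around $x_*$, the best constants are $\omega=6/5$ and $\sigma=1/5$.

Item 1 of Remark 5 gives local linear convergence for every $b$. The condition $(2+c_1)\sigma<\omega$ of [1, Theorem 1] fails, because $c_1>L_3\ge b^2\ge4$.

**Example 2: diminishing rank and a constant parameter**

Example 3 of [1] is
$$F(u,v)=\big(\tfrac19\cos u-v\sin u,\ \tfrac19\sin u+v\cos u\big),\qquad x_*=(\pi,0).$$
Here $g=(0,v)$ and $\det J=-v$. Thus $X^*=\{v=0\}$, the rank drops on $X^*$, and the best constants are $\omega=L_3=1$. For $x=(u,v)$ and $z=(u-h,0)$,
$$J(x)^TF(z)=-\tfrac19(v\cos h,\ \sin h)-\tfrac1{81}(\sin h,\ 0).$$
So A3 holds with $\delta=0$ and $\sigma=10/81$, while $h=0$ shows that any admissible $\sigma$ is at least $1/9$.

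By item 3 of Remark 5, every constant $\mu\in(10/81,\,41/162)$ gives local linear convergence. This includes the value $\mu=0.2$ used in the numerical run of [1].

Theorem 4 of [1], with its stated $c_1$, does not reach that value. Indeed, $\lambda(x_*)=82/81$ forces $c_1>2.8$, and (14) with $t_k\to0$ forces $\theta\sigma\ge0.2$. Hence $((1+\theta)c_1+2)\sigma>1.09>\omega$.

## 6 Conclusions and future perspectives

Under A1–A3, the local convergence theorems of [1], including their explicit radii, follow from Lemmas 1 and 2 and one induction. No spectral splitting or pseudo-inverse perturbation theory is needed. The distinction between constant and diminishing rank reduces to which summand of $\mu_k+\lambda_k$ secures (8).

We do not claim that the thresholds in Remark 5 are optimal. Finding the best threshold for which the distance to $X^*$ contracts at every step is a natural next question.
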